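# Deciding cut-free provability in cyclic proofs with unary predicates: one function symbol versus two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oda and Kimura showed that cut-elimination fails in cyclic proofs even for sequents of atomic formulas over unary predicates, constants and one unary function symbol. We ask whether the sequents that need the cut rule can be recognized.

We prove that cut-free provability of such sequents is decidable, with the inductive definitions as part of the input. The proof characterizes the absence of a cut-free proof by finite approximate countermodels, and reduces their existence to a boundedness problem for cost monadic logic. With two unary function symbols the problem becomes $\Sigma^0_1$-complete, even for sequents given together with a proof that uses cut.

## 1 Introduction

An inductive predicate is the least predicate closed under given productions. For constants $\mathsf s,\mathsf e$ and a unary function symbol $f$, consider

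$$\mathrm{TeF}(\mathsf e),\qquad \mathrm{TeF}(x)\Leftarrow \mathrm{TeF}(fx),\qquad \mathrm{FsT}(\mathsf s),\qquad \mathrm{FsT}(fx)\Leftarrow \mathrm{FsT}(x).$$

Both $\mathrm{TeF}(\mathsf s)$ and $\mathrm{FsT}(\mathsf e)$ say that iterating $f$ leads from $\mathsf s$ to $\mathsf e$.

Brotherston and Simpson [3] reason about such predicates by unfolding them in possibly infinite proofs. Their infinitary system is complete without cut. Its restriction to regular trees is the cyclic proof system $\mathsf{CLKID}^\omega$. Cyclic proofs suit proof search because no induction hypothesis has to be guessed, but the cut rule brings guessing back.

Cuts can be eliminated from cyclic proofs in the propositional case [10]. They cannot be eliminated in separation logic [11], bunched logic [20] or $\mathsf{CLKID}^\omega$ [16]. Oda and Kimura [17] isolated a cyclic system with only atomic formulas, which we write $\mathsf{CB}^\omega$. They proved that $\mathrm{TeF}(\mathsf s)\vdash\mathrm{FsT}(\mathsf e)$ is provable in it, but only with cut.

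In the language of this example, validity is decidable by Rabin's theorem [18]. That does not tell a prover whether its cut-free search will succeed, since the example is valid. This suggests the following question.

- Given inductive definitions of unary predicates and a sequent of atomic formulas, can we decide whether the sequent has a cut-free cyclic proof?

This paper shows that the answer is yes for one unary function symbol (Theorem 4.1) and no for two (Theorem 5.1). Constants are unrestricted, and productions may be nonlinear, mutually recursive, and contain several variables. To our knowledge, earlier work gives counterexamples in this setting but no decision procedure.

Our main tool is an *approximate countermodel*, a finite structure that a proof with small sequents cannot distinguish from a countermodel. For the sequent of Oda and Kimura it is a path and one extra point (Example 3.3). Families of adversarial models were used by Das and Girlando [9] to exclude regular proofs of a particular sequent of transitive closure logic. With one function symbol, our structures account for every sequent that has no cut-free proof.

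We use several known techniques: proof-search games [15], the extraction of regular proofs from finite search spaces [8, 10], local consistency as in existential pebble games [12], and regular cost functions [5, 6]. A related reduction to boundedness appears in [1]. Least fixed points have been used before to force rigid structures in undecidability proofs [2, 7].

Section 2 recalls the proof system. Section 3 introduces approximate countermodels and consistency families. Sections 4 and 5 prove the two theorems, and Section 6 concludes.

## 2 The base system and its cyclic proof system

We follow [17]. A *unary language* has finitely many constants, unary function symbols, unary ordinary predicates and unary inductive predicates. A *formula* is $t=u$ or $R(t)$. A *sequent* $\Gamma\vdash\Delta$ is a pair of finite sets of formulas.

An *inductive definition set* is a finite set of *productions*
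$$P(t)\Leftarrow R_1(t_1),\dots,R_n(t_n)\qquad(n\ge0),$$
where $P$ is inductive and the $R_i$ are ordinary or inductive. We call $P(t)$ the *conclusion* and the $R_i(t_i)$ the *assumptions*. Equations do not occur in productions. Function symbols are not assumed injective.

The rules of $\mathsf{CB}^\omega$ are the usual (Axiom), (Weak), (Subst), (Cut), the axiom $(=\mathrm R)$ for $\Gamma\vdash t=t,\Delta$, and the following.

- $(=\mathrm L_a)$ infers $\Gamma[x:=t,y:=u],\,t=u\vdash\Delta[x:=t,y:=u]$ from $\Gamma[x:=u,y:=t],\,t=u\vdash\Delta[x:=u,y:=t]$.
- $(P\,\mathrm R)$ infers $\Gamma\vdash P(t[\theta]),\Delta$ from the sequents $\Gamma\vdash R_i(t_i[\theta]),\Delta$, for a production as above.
- (Case $P$) infers $\Gamma,P(u)\vdash\Delta$ from the sequents $\Gamma,u=t,R_1(t_1),\dots,R_n(t_n)\vdash\Delta$, one for each production of $P$, renamed with fresh variables. The inductive $R_i(t_i)$ are the *case-descendants* of $P(u)$.

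Since sequents consist of sets, a rule may keep its principal formula.

A *trace* along a path picks an inductive formula from each antecedent. It follows the substitution at (Subst). At $(=\mathrm L_a)$ it passes from some $\varphi[x:=t,y:=u]$ to $\varphi[x:=u,y:=t]$. At (Case) it may pass from the principal formula to a case-descendant, which is a *progress point*. Otherwise it is unchanged.

A *$\mathsf{CB}^\omega$ proof* is a regular derivation tree in which every infinite path has a tail followed by a trace with infinitely many progress points. Provable sequents are valid under the least fixed point semantics [3, 17].

Fix an inductive definition set and a sequent $S_0=(\Gamma_0\vdash\Delta_0)$. We may assume that $S_0$ is closed and that the language has a constant. Indeed, free variables can be replaced by new constants using (Subst). Conversely, new constants can be replaced throughout a proof by unused variables.

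The *basic terms* are the constants and the closed subterms of $S_0$ and of the productions.

## 3 Approximate countermodels and consistency families

This section applies to every unary language.

### 3.1 Diagrams

A *diagram* is a set equipped with:

- a partial interpretation of the constants and function symbols;
- a set of *asserted* atoms $R(a)$;
- a set of *denied* atoms $R(a)$ or $a=b$;
- a *rank* $\rho(P(a))\in\mathbb N$ for each asserted inductive atom.

It is *consistent* if no atom is both asserted and denied, and no $a=a$ is denied. We draw an edge $a\to fa$ for each defined function value. Distance and connectedness ignore the direction of edges. We write $D|X$ for the subdiagram induced on $X$.

A *morphism* preserves defined constants, defined function values, asserted atoms and denied atoms, and does not increase ranks. It is *lowering* if it strictly decreases every rank.

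A valuation *realizes* $\Gamma\vdash\Delta$ if all terms of the sequent have values, the equations of $\Gamma$ hold, the other formulas of $\Gamma$ are asserted, and the formulas of $\Delta$ are denied.

An *instance* is a production with a valuation under which all its terms have values. It is *respected* if its conclusion is not denied or one of its assumptions is denied. A *justification* of an asserted atom is an instance with that conclusion whose assumptions are all asserted. It is *strict* if its inductive assumptions have smaller rank than its conclusion.

### 3.2 Approximate countermodels

**Definition 3.1.** An *$N$-countermodel* of $S_0$ is a finite consistent diagram $M$ with disjoint subsets $B$ (the *body*) and $Z$ (the *rim*) satisfying the following conditions. The connected components of $M\setminus B$ are called *cones*.

- **(C1)** $S_0$ is realized, the basic terms have values in $B$, and the only denied equations are those of $\Delta_0$.
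- **(C2)** All function symbols are defined outside $Z$, and every instance is respected.
- **(C3)** Justifications can be chosen for all asserted inductive atoms outside $Z$, so that passing from a conclusion to an inductive assumption never increases the rank and creates no cycle.
- **(C4)** Every element of $Z$ has distance greater than $N$ from $B$.
- **(C5)** Every cone has a lowering morphism into $M|B$.

**Lemma 3.2.** If $S_0$ has a cut-free proof in which every sequent has at most $n$ subterms, then $S_0$ has no $2n$-countermodel.

*Proof.* Suppose both exist. In a sequent, link each subterm $ft$ to $t$, and link the two sides of each antecedent equation. Call the resulting connected sets of subterms *clusters*. Different clusters share no variables. Under a realizing valuation, the values of a cluster are connected in $M$.

We construct a path through the proof, with realizing valuations under which every cluster has a value in $B$. All values then have distance less than $n$ from $B$. By (C1) we can start at the root.

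The current rule is not (Axiom) or $(=\mathrm R)$, by consistency. We first find a realized assumption of the rule.

- At (Weak) and $(=\mathrm L_a)$, keep the valuation. At (Subst), compose it with the substitution.
- At (Case), the principal atom lies outside $Z$. Follow its chosen justification.
- At $(P\,\mathrm R)$, send new variables into $B$. By (C2) and (C4), all terms in the assumptions of the rule have values. The resulting instance is respected, so one of its assumptions is denied. Follow it.

Now suppose a cluster has no value in $B$. Its values lie in one cone, and by (C1) it contains no constant and no side of a succedent equation. Compose the valuation on its variables with the lowering morphism of that cone. The sequent remains realized. Doing this for each such cluster restores the invariant.

The path is therefore infinite. Give each asserted inductive atom the pair consisting of its rank and the length of the longest chain of chosen justifications starting from it. Along a trace this pair never increases lexicographically, and it decreases at each progress point. So no trace progresses infinitely often, a contradiction. ∎

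**Example 3.3.** For $\mathrm{TeF}(\mathsf s)\vdash\mathrm{FsT}(\mathsf e)$, take a path $\mathsf s\to a_1\to\dots\to a_{N+1}$ and a separate loop $\mathsf e\to\mathsf e$. Let $B=\{\mathsf s,\mathsf e\}$ and $Z=\{a_{N+1}\}$. Assert $\mathrm{TeF}$ everywhere, with rank $0$ at $\mathsf e$ and rank $1$ elsewhere. Deny only $\mathrm{FsT}(\mathsf e)$.

The constant map from the cone to $\mathsf e$ is lowering, so this is an $N$-countermodel. Lemma 3.2 thus gives the unprovability theorem of [17].

### 3.3 Consistency families

**Definition 3.4.** A *consistency family of width $W$* is a nonempty class of consistent, possibly infinite diagrams, called its *members*. Every member interprets all constants and function symbols totally and realizes $S_0$. The ranks in all members have a common bound.

A *piece* is a diagram $\mathfrak A|X$, where $\mathfrak A$ is a member, $|X|\le W$, and $X$ contains the values of the basic terms. Every piece $D$ must satisfy the following.

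- **(F1)** For each inductive atom asserted in $D$ with rank $i$, there is a morphism from $D$ into a member in which the image of the atom has a justification whose inductive assumptions have rank less than $i$.
- **(F2)** For each instance in $D$, there is a morphism from $D$ into a member in which the image of the instance is respected.

**Lemma 3.5.** If $S_0$ is not cut-free provable, there are consistency families of every width.

The members come from a winning strategy against a prover who keeps at most $W$ elements at a time. The proof is in Appendix A.

A piece is *stable* if every morphism from it into a member is an isomorphism, including ranks, onto the subdiagram induced on its image. We identify a stable piece with such images, and say that the member *contains* it.

**Lemma 3.6.** Every piece has a surjective morphism onto a stable piece. In a stable piece, every instance is respected.

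*Proof.* An unstable piece maps onto a piece with fewer elements, or with the same elements and more edges or atoms, or with the same atoms and smaller ranks. This can happen only finitely often. The second statement follows from (F2). ∎

## 4 Decidability with one unary function symbol

In this section $f$ is the only unary function symbol. A diagram with a body $B$ is *tree-like* if each cone is a tree joined to $B$ by exactly one edge. The endpoint of this edge in the cone is the *root* of the cone.

**Theorem 4.1.** Consider inductive definition sets and sequents of atomic formulas in unary languages with one unary function symbol.

1. From the definitions and a closed sequent $S_0$ one can compute $k$ such that $S_0$ has no cut-free $\mathsf{CB}^\omega$ proof if and only if, for every $N$, it has a tree-like $N$-countermodel with all ranks below $k$.
2. Cut-free provability in $\mathsf{CB}^\omega$ is decidable, with the definitions and the sequent as input.

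### 4.1 The outline of the proof

Lemma 3.2 gives the "if" direction of (1). For the converse, we take a wide consistency family and proceed in three steps.

1. We fix a stable piece holding all the information that different parts of the countermodel must share.
2. We build a finite tree-like diagram. Whenever a cone of a new shape appears, we add an image of it to the body and continue from there.
3. We exchange cones for logically equivalent ones and merge ranks. This makes the morphisms lowering and bounds the ranks independently of $N$.

After the last step the countermodels have a fixed finite vocabulary, and only (C4) mentions $N$. This turns (2) into a boundedness problem.

### 4.2 The proof of Theorem 4.1 (1)

Assume that $S_0$ is not cut-free provable, and fix $N\ge1$.

Let $p$ be the number of inductive predicates. Let $d\ge1$ bound the number of occurrences of $f$ in each term of $S_0$ and of the productions. A *side variable* of a production is one that does not occur in its conclusion. Let $\kappa$ be the number of constants plus the number of pairs (production, side variable). Put
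$$r=N+d,\qquad L=10r+4r(\kappa+1),$$
$$w_0=\max\{(p+2)^r,\ \kappa(L+1)\},\qquad w=w_0\,((p+1)(d+1))^{5r+1}.$$

The *segment* of $a$ is $\{a,fa,\dots,f^da\}$. Its *profile* is the set of pairs $(R,j)$ such that $j\le d$ and $R(f^ja)$ is denied. The *profiles of a piece* are those of the elements whose segments it contains.

Let $\ell$ be the number of possible profiles. Fix a consistency family of width $W=\kappa(L+1)+(\ell+1)w$.

#### The shared part

**Lemma 4.2.** There is a stable piece $H$ with $|H|+w\le W$ and with distinguished elements, called *anchors*, such that:

- **(H1)** The anchors are the constants and one element for each pair (production, side variable). For every anchor $a$ and $i\le L$, we have $f^ia\in H$.
- **(H2)** In any member containing $H$, a strict justification remains one when its side variables are sent to their anchors.
- **(H3)** Every stable piece that contains $H$ and has at most $|H|+w$ elements has the same profiles as $H$.

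*Proof.* Start with a piece on the values of the basic terms, and treat the pairs (production, side variable $y$) in turn.

Define the *weight* of an element $b$ of a member by evaluating the assumptions that contain $y$ at $y=b$. The weight is $\infty$ if one of them is not asserted. Otherwise it is the largest rank among them, or $-1$ if none is inductive.

Among all members that receive a morphism from the current piece, choose an element $b$ of least weight. Make $b$ the anchor, and pass to the piece induced on the image and the segment of $b$. In every member receiving a morphism from this new piece, the image of $b$ has least weight. Each assumption has at most one variable, so this gives (H2).

Add the iterates required by (H1). The resulting piece $D$ has at most $\kappa(L+1)$ elements.

Choose the largest $i$ such that $D$ has a morphism into a stable piece $H$ with at least $i$ profiles and at most $|D|+iw$ elements. By Lemma 3.6, $i=0$ qualifies, and always $i\le\ell$. Maximality gives (H3). ∎

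Say that an element is in *layer $i$* if $i$ is least such that the element equals $f^ia$ for an anchor $a$. Layer $i+1$ is contained in the image of layer $i$. So the sizes of the layers do not increase, and they drop at most $\kappa$ times.

Choose $m$ with $10r\le m\le L-4r$ such that layers $m,\dots,m+4r$ have equal size. Let $G\subseteq H$ be the union of the layers up to $m$, and let $E$ be layer $m$, which may be empty. Then $f(G\setminus E)\subseteq G$.

**Lemma 4.3.** The following hold in every member containing $H$.

1. If $x\in E$ and $i\le4r$, then $f^ix$ is in layer $m+i$.
2. If $a$ is within distance $4r$ of a constant, then $f^ia\in G$ for some $i\le4r$, and $f^ta\notin E$ for all $t\le5r$.

*Proof.* Between consecutive layers of equal size $f$ is a bijection, which gives (1).

For (2), we have $f^ia=f^jc$ for a constant $c$ and some $i+j\le4r$. This element lies in $G$. If $f^ta\in E$, then $f^{t+j}c$ is in layer $m+i$ by (1). This contradicts $t+j\le9r<m$. ∎

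**Lemma 4.4.** Let $\mathfrak A$ be a member containing $H$, and let $X\subseteq\mathfrak A$ with $|X|\le w_0$. There are a member $\mathfrak B$, a morphism $h:\mathfrak A|(H\cup X)\to\mathfrak B$ fixing $H$, and sets $h(X)=X_0\subseteq\dots\subseteq X_{5r+1}$ such that, for $i\le5r$ and $a\in X_i$:

1. The segment of $a$ lies in $X_{i+1}$, and the profile of $a$ is a profile of $H$.
2. Each asserted inductive atom at $a$ has a strict justification that sends side variables to their anchors. It sends the variable of the conclusion, if there is one, to an element whose segment lies in $X_{i+1}$.

*Proof.* Given $X_i$, make $H\cup X_i$ stable by Lemma 3.6, and add the segments of the elements of $X_i$. Apply (F1) to the asserted inductive atoms on $X_i$ in turn, each time keeping everything collected so far. Use (H2) for the side variables, and add the segment of the value of the remaining variable. This gives $X_{i+1}$.

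Stability keeps the ranks on $X_i$ fixed. The justifications are therefore strict, and they remain so under later morphisms.

Each round multiplies the size by at most $(p+1)(d+1)$, so $|X_{5r+1}|\le w$. Finally, make $H\cup X_{5r+1}$ stable and apply (H3). ∎

We call this operation *saturating $X$*. We fix one justification as in (2) for each atom concerned.

#### The construction

We build a diagram $M$ from parts called *charts*. Each chart comes from one saturation and has an edge-preserving map $\pi$ into the resulting member $\mathfrak B$.

An atom $R(u)$ of the chart is denied exactly when $R(\pi u)$ is denied. It may be asserted only if $R(\pi u)$ is asserted, and then it has the same rank. Different charts are disjoint outside $G$.

Each chart starts from a *kernel* with some asserted atoms. There are three kinds.

- **The initial chart.** Saturate $G$. For each fixed justification of an atom on $G$, with conclusion $P(f^iy)$ and $y\mapsto b$, add $b,\dots,f^{i-1}b$ to $G$. None of these is in $E$, by Lemma 4.3 (1). The resulting set is the kernel, with all edges that start outside $E$. The map $\pi$ is inclusion. Assert everything that $\mathfrak B$ asserts on the kernel.

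For a cone $C$ of an existing chart, saturate $\pi(C)$. This gives a morphism $h:C\to\mathfrak B$. The *chart for $C$* is defined by cases.

- **Near chart.** Suppose $h(C)$ has an element within distance $r$ of a constant. Cones will have diameter less than $2r$, so Lemma 4.3 (2) applies to all of $h(C)$. The kernel consists of $G$ and the forward paths from $h(C)$ to $G$. Edges, $\pi$ and asserted atoms are as in the initial chart.
- **Far chart.** Otherwise the kernel is a new copy of the graph of $C$, and $\pi=h$. Assert the atoms asserted in $C$.

In both cases $C$ has a morphism $h_C$ into the kernel. In the near case this uses $h(C)\cap E=\emptyset$.

Next we grow the chart. To each kernel vertex without an outgoing edge, attach a *ray* of $r$ new vertices leading away from it, and extend $\pi$ along it. For the vertices of $E$ this is done only in the initial chart.

Then treat, once each, the asserted inductive atoms $P(u)$ with $u$ at distance at most $N$ from the kernel, including those asserted during the process. Atoms on $G$ are treated only in the initial chart. To treat $P(u)$, lift the fixed justification of $P(\pi u)$ as follows, and assert the assumptions of the lift.

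- Side variables go to their anchors in $G$.
- If $u\in G$, the value of the variable of the conclusion, if there is one, is already in the kernel.
- If $u\notin G$, the conclusion has the form $P(f^iy)$, as we check below. Let $y\mapsto b$. Attach a path of $i$ new vertices leading to $u$, and map them by $\pi$ to $b,\dots,f^{i-1}b$. Send $y$ to the first of them, or to $u$ if $i=0$.

The body $B$ is the union of the kernels. The rim $Z$ consists of the vertices at distance greater than $N$ from $B$. The denied equations are those of $\Delta_0$. We start from the initial chart and add one chart for each isomorphism type of cone that appears.

**Lemma 4.5.** The construction is well defined and finite. The diagram $M$ is consistent and tree-like, and it satisfies (C1)–(C4) with strict justifications. Every cone $C$ has a morphism $h_C$ into the kernel of the chart for $C$.

*Proof.* New vertices have distance at most $r$ from the kernel. Apart from $G$ in a near chart, the kernel maps into $X_{4r}$, so the chart maps into $X_{5r}$. Thus Lemma 4.4 supplies all the justifications we use.

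Suppose that $u\notin G$ is treated and the conclusion is closed. Then $\pi u=f^jc$ for a constant $c$ and some $j\le d$. In a far chart this puts an element of $h(C)$ within distance $r$ of $c$, which is impossible. In the other charts, some $f^tu$ with $t\le N$ is a ray vertex or a kernel vertex outside $G$. Its image lies outside $G$, whereas $f^{t+j}c\in G$. This is again impossible.

For each vertex $u$, the defined part of its segment stays in its chart, where we assign $G$ to the initial chart. This needs checking only for $u\notin G$ in a near chart. There the forward path from $u$ meets a kernel vertex $f^ta\notin G$ with $a\in h(C)$ and $t<4r$. By Lemma 4.3 (2), the segment of $u$ avoids $E$, so it uses only edges of that near chart.

If $u$ is treated, its whole segment is defined, since rays have length $N+d$. Hence the lifts are instances. Their assumptions on $G$ are already asserted with the correct ranks, because all the members involved contain $H$.

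A cone is a tree of depth less than $r$ and degree at most $p+2$, joined to its kernel by one edge. So it has at most $w_0$ vertices. Ranks are bounded in the family, so there are finitely many isomorphism types of cones and finitely many charts.

It remains to show that every instance in $M$ is respected. For each variable with value $u$, choose an element whose segment lies in $H$ and whose profile is that of $\pi u$. This gives an instance in $H$ with the same pattern of denied atoms. It is respected by Lemma 3.6.

The other conditions hold by construction. ∎

#### Bounding the ranks

Regard a diagram with ranks below $k$ as a relational structure. It has an edge relation, and unary relations for the constants, $B$, $Z$, assertion, denial and each rank of each inductive predicate. Denied equations are understood to be those of $\Delta_0$.

A monadic second-order (MSO) sentence $\varphi_k$ expresses that such a structure is a consistent diagram, with $B$ and $Z$ disjoint, satisfying (C1)–(C3). For (C3), it considers the sets of inductive atoms that contain the asserted ones on $Z$ and are closed under rank-nonincreasing justifications. It says that each such set contains all asserted inductive atoms.

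Comparisons of ranks are quantifier-free. So the quantifier rank of $\varphi_k$ has a computable bound $q\ge3$ that is **independent of $k$**.

The *type* of a structure with a distinguished root is its MSO theory up to quantifier rank $q$. We use the standard composition theorem (see [13]) in the following form. Over a fixed finite vocabulary, the number of types has a computable finite bound. If two disjoint rooted structures are joined by an edge between their roots, the type of the result is determined by their types and is computable from them.

In particular, replacing a cone by a tree of the same type preserves $\varphi_k$.

**Lemma 4.6.** There is a tree-like $N$-countermodel with ranks below a computable number $k$ that does not depend on $N$.

*Proof.* Call the cones of far charts *outer*, and the other cones *inner*. We assign new ranks in two steps, and choose a replacement $C^*$ for each cone $C$.

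*Step 1: inner cones.* We first raise $\rho$ to a function $\rho'$, which agrees with $\rho$ outside the inner cones.

At most $\kappa$ inner cones begin with a ray. For such a cone $C$, let $\Theta_C$ consist of the numbers $\rho(\alpha)+1$, where $\alpha$ is an asserted inductive atom on one of the first $d$ vertices of the ray. Justifications enter $C$ only at these vertices. Hence every asserted inductive atom $\alpha$ of $C$ has rank below some element of $\Theta_C$. Let $\rho'(\alpha)$ be the least such element, and put $C^*=C$.

Every other inner cone $C$ begins with the path attached for a single kernel atom. Let $\theta_C$ be the rank of that atom. No other justification enters $C$, so all ranks in $C$ are below $\theta_C$. Set $\rho'=\theta_C$ throughout $C$. Group these cones by their type with ranks forgotten. In each group choose one representative $C^*$ with least $\theta_{C^*}$.

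The function $\rho'$ does not increase along justifications. Inside a cone this follows from monotonicity. An assumption through which a justification enters a cone is raised at most to the rank of the conclusion. Assumptions outside the inner cones are not raised.

Let $\Theta$ consist of the elements of all the sets $\Theta_C$ and the numbers $\theta_{C^*}$. Its size is bounded independently of $N$. Define the *colour* of an asserted inductive atom $\alpha$ as
$$|\{\theta\in\Theta:\theta\le\rho'(\alpha)\}|.$$

For a cone beginning with a ray, $h_C$ strictly decreases colours, since
$$\rho'(h_C\alpha)\le\rho(\alpha)<\rho'(\alpha)\in\Theta.$$
For another inner cone $C$, give all asserted inductive atoms of a copy of $C^*$ the common colour of those of $C$. Then $h_{C^*}$ strictly decreases colours, since its images have $\rho'<\theta_{C^*}\le\theta_C$.

*Step 2: outer cones.* Let $\mu(C)$ be one more than the largest value of $\rho$ in $C$, or $0$ if $C$ has no asserted inductive atom. A far chart for $C$ has *height* $\mu(C)$. All other charts have height $0$.

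Every asserted inductive atom of an outer cone is reached by strict justifications from an atom asserted at the start of its chart. So if an outer cone $C$ has such an atom, then $\mu(C)$ is smaller than the height of the chart containing $C$.

Group the outer cones by their type with colours as ranks. In each group choose one representative $C^*$ with least $\mu(C^*)$. Let $\Xi$ be the set of numbers $\mu(C^*)+1$. Its size is again bounded independently of $N$. The *grade* of a chart is the number of elements of $\Xi$ that do not exceed its height.

The morphism $h_{C^*}$ does not increase colours, and its target chart has height at most $\mu(C^*)$. If $C$ has an asserted inductive atom, the chart containing $C$ has height at least $\mu(C^*)+1$. The target chart then has strictly smaller grade.

*Conclusion.* Give each asserted inductive atom the new rank (colour, grade of its chart), ordered lexicographically. Atoms on $G$ have grade $0$. A justification has its assumptions in the same chart or in $G$, so (C3) still holds. The number $k$ of possible new ranks is computable and independent of $N$.

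Replace each cone $C$ by a copy of $C^*$, coloured as above and given the grade of the chart containing $C$. The two have the same type with the new ranks, because the labels added to equivalent structures are uniform. So $\varphi_k$ is preserved.

Condition (C4) holds because $C^*$ was itself a cone of $M$. The body is unchanged, and Steps 1 and 2 give (C5). ∎

This proves Theorem 4.1 (1).

### 4.3 The proof of Theorem 4.1 (2)

*Cost monadic logic* extends MSO by formulas $|X|\le N$, which must occur positively [5]. We use the following theorem of Colcombet and Löding [6].

> Given a sentence $\psi(N)$ of cost monadic logic, it is decidable whether there is an $N$ such that $\psi(N)$ holds in all finite labelled binary trees.

The same holds for finite labelled graphs of out-degree at most one. To see this, delete one edge from each cycle, mark its endpoints, and encode the resulting forest as a binary tree. The graph is then MSO-definable on a set of nodes of the tree, and cardinalities are preserved.

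Let $k$ be as in part (1). Let $\mathcal T$ be the set of types of finite rooted tree-shaped diagrams with ranks below $k$, with a subset $Z$, and without constants or body vertices.

The *recipe* of such a tree consists of its root label and the set of pairs $(\delta,\tau')$ describing its immediate subtrees. Here $\delta$ is the direction of the joining edge and $\tau'$ is the type of the subtree. A *recipe of $\tau$* is the recipe of some tree of type $\tau$. By attaching subtrees one at a time and using composition, we can compute $\mathcal T$ and all recipes of each type.

Let $M$ be a finite tree-like model of $\varphi_k$. Define $U_n\subseteq\mathcal T\times B$ as follows. A pair $(\tau,b)$ is in $U_n$ if some tree of type $\tau$, with no vertex of $Z$ at depth less than $n$, has a lowering morphism into $M|B$ sending its root to $b$. Thus $U_0\supseteq U_1\supseteq\cdots$.

Say that a label *fits* $b$ if the corresponding one-point map is lowering. Consider this rule:

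> Derive $(\tau,b)$ if $\tau$ has a recipe whose label fits $b$ and, for each $(\delta,\tau')$ in the recipe, $(\tau',b')$ is given for some $\delta$-neighbour $b'\in B$ of $b$.

Morphisms need not be injective, and subtrees can be replaced by others of the same type. Hence $U_0$ is the least set closed under the rule, so it is MSO-definable as a tuple of sets. Likewise, $U_{n+1}$ results from one application of the rule to $U_n$, using only labels outside $Z$.

Call a recipe *open at $b$* if its label fits $b$ and is outside $Z$. A *selector* on $D\subseteq U_0$ chooses a pair $(\delta,\tau')$ from each recipe of $\tau$ open at $b$, for each $(\tau,b)\in D$. We require that all $(\tau',b')\in U_0$ with $b'$ a $\delta$-neighbour of $b$ belong to $D$. These are the *successors* of $(\tau,b)$.

**Lemma 4.7.** If $D$ has a selector whose successor paths have at most $n$ vertices, then $D\cap U_n=\emptyset$. The set $U_0\setminus U_n$ has such a selector.

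*Proof.* A pair in $D\cap U_{i+1}$ has a successor in $D\cap U_i$, by the choice made for the recipe that derives it. So a pair in $D\cap U_n$ starts a path with $n+1$ vertices.

For $(\tau,b)\in U_i\setminus U_{i+1}$, every open recipe contains some $(\delta,\tau')$ such that no $\delta$-neighbour $b'$ has $(\tau',b')\in U_i$. Choose it. The index $i<n$ then decreases along successors. ∎

Let $\psi(N)$ be the following statement.

> If the structure is a tree-like model of $\varphi_k$, then there are a cone, of some type $\tau$, and a set $D\subseteq U_0$ containing all pairs $(\tau,b)\in U_0$. The set $D$ has an acyclic selector. Every subset of $D$ linearly ordered by reachability has at most $N$ pairs with each first component.

A selector is a labelling of $B$ from a fixed finite set, and subsets of $D$ are tuples of sets of vertices. So $\psi(N)$ is a computable sentence of cost monadic logic.

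Suppose $\psi(N)$ holds in all finite structures. The selector it provides has paths with at most $N|\mathcal T|$ vertices. In a tree-like $N|\mathcal T|$-countermodel with ranks below $k$, every cone of type $\tau$ would witness some $(\tau,b)\in U_{N|\mathcal T|}$. By Lemma 4.7, no such countermodel exists.

Suppose instead that $\psi(N)$ fails in $M$. Then $M$ is a tree-like model of $\varphi_k$. For each type $\tau$ of a cone, some $(\tau,b)$ lies in $U_N$, since otherwise $D=U_0\setminus U_N$ would satisfy $\psi(N)$. Replacing each cone by a witnessing tree gives a tree-like $N$-countermodel with ranks below $k$.

By part (1), $S_0$ is cut-free provable exactly when some $N$ makes $\psi(N)$ true in all finite structures. Since $\varphi_k$ forces out-degree at most one, this is decidable. ∎

### 4.4 A corollary of Theorem 4.1

**Corollary 4.8.** For the inputs of Theorem 4.1, the following hold.

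1. Cut-free provability in $\mathsf{CLKID}^\omega$ is decidable.
2. An algorithm takes a cyclic proof of the sequent and either returns a cut-free proof or correctly reports that none exists.
3. When a cut-free proof exists, the size of a smallest one is bounded by a computable function of the size of the input.

*Proof.* As observed in [17], a cut-free $\mathsf{CLKID}^\omega$ proof of a sequent of atomic formulas uses only the rules of the base system, up to interderivable equality rules. This gives (1). For (2), run the decision procedure, and enumerate proofs if it answers yes. For (3), do this for the finitely many inputs of each size, up to renaming. ∎

## 5 Undecidability with two unary function symbols

**Theorem 5.1.** For unary languages with two unary function symbols, cut-free provability in $\mathsf{CB}^\omega$ is $\Sigma^0_1$-complete, with the definitions and the sequent as input. This holds even if every production has at most one variable and the input includes a $\mathsf{CB}^\omega$ proof of the sequent.

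### 5.1 The outline of the proof

We simulate a machine whose register value $n$ is represented by $f^n\mathsf s$. This requires functions that multiply by $2$ and $3$. Our productions contain no equations with which to specify them. Instead we define two chains of inductive atoms, each of which needs new witnesses from the other. Well-foundedness forces the chains to alternate, and this determines the functions.

A *machine* has a positive integer register, initially $1$, an initial state $q_0$, and halting states *accept* and *reject*. Each other state $q$ has one of the following instructions, with $k\in\{2,3\}$:

- multiply by $k$ and go to $q'$;
- if $k$ divides the register, divide by $k$ and go to $q'$, and otherwise go to $q''$.

These machines simulate two-counter machines [14]. The accepting and the rejecting machines therefore form an effectively inseparable pair. Every recursively enumerable set that contains the former and excludes the latter is $\Sigma^0_1$-complete [19].

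Let the function symbols be $f$ and $g$, and abbreviate
$$u_2=gg,\qquad u_3=gfg,\qquad v_2=gf^2g,\qquad v_3=gf^3g.$$
Take the productions for $\mathrm{TeF}$ and, for $k\in\{2,3\}$, the following:

$$
\begin{aligned}
&Y_k(\mathsf s), && Y_k(f^ku_kx)\Leftarrow Y_k(u_kx),\,X_k(x),\\
&X'_k(\mathsf s), && X'_k(fx)\Leftarrow X_k(x),\qquad X_k(v_kx)\Leftarrow X'_k(v_kx),\,Y_k(x),\\
&\mathrm{Nd}_k(f^j\mathsf s)\quad(0<j<k), && \mathrm{Nd}_k(f^kx)\Leftarrow\mathrm{Nd}_k(x),\\
&\mathrm{End}(\mathsf e),\quad \mathrm{Over}(\mathsf e), && \mathrm{Over}(fx)\Leftarrow\mathrm{Over}(x),\qquad \mathrm{Over}(fx)\Leftarrow\mathrm{End}(f^ku_kx).
\end{aligned}
$$

Add $Q_{\mathrm{accept}}(x)$, and $Q_q(x)\Leftarrow\mathrm{Over}(x)$ for every state $q$. For a multiplication add
$$Q_q(fx)\Leftarrow Q_{q'}(f^ku_kx),$$
and for a division add
$$Q_q(f^ku_kx)\Leftarrow Q_{q'}(fx),\qquad Q_q(x)\Leftarrow\mathrm{Nd}_k(x),\,Q_{q''}(x).$$
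Let $S_0$ be
$$\mathrm{TeF}(\mathsf s),\ f\mathsf e=\mathsf e,\ Y_2(\mathsf e),\ Y_3(\mathsf e)\ \vdash\ Q_{q_0}(f\mathsf s).$$

### 5.2 The proof of Theorem 5.1

**Lemma 5.2.** If the machine rejects, then $S_0$ is false in a finite model with the least fixed point semantics.

*Proof.* Let $V$ bound the register during the run, and put $n_0=6V$. The domain consists of the numbers $n\le n_0$ and the pairs $(n,i)$ with $n\le n_0$ and $i\in\mathbb Z/4$. Put
$$\mathsf s=0,\qquad \mathsf e=n_0,\qquad fn=\min(n+1,n_0),\qquad f(n,i)=(n,i+1),\qquad gn=(n,0).$$
Define $g$ on pairs so that $u_kn=\min(kn,n_0)$ and $v_kn=\lfloor n/k\rfloor$. Each of $f,u_k,v_k$ maps numbers to numbers and pairs to pairs.

By induction, $Y_k(kn)$ and $X_k(n)$ hold whenever $kn\le n_0$. So the antecedent is true.

For a number $n\le V$, the atom $\mathrm{Over}(n)$ is false, and $\mathrm{Nd}_k(n)$ holds exactly when $k\nmid n$. Let $(q,n)$ be a configuration of the run. Every instance with conclusion $Q_q(n)$ has a false assumption, or has the atom of the next configuration as an assumption. Backward induction from the rejecting state shows that $Q_{q_0}(1)$ is false. ∎

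**Lemma 5.3.** If the machine accepts, then $S_0$ is cut-free provable.

*Proof.* Suppose not, and let $T$ exceed all register values in the run. By Lemmas 3.5 and 3.6, take a consistency family and a stable piece $H$ containing the values of all closed terms of depth at most $3T+10$. All pieces used below have size bounded in terms of $T$, and we take the width above this bound.

Write $a_n=f^n\mathsf s$. We first note:

**(a)** If $a_i=a_j$ and $i<j\le3T$, then $a_i=\mathsf e$.

Indeed, the whole orbit of $\mathsf s$ then lies in $H$. By (F1) and stability, if $\mathrm{TeF}(a_n)$ is asserted and $a_n\ne\mathsf e$, then $\mathrm{TeF}(a_{n+1})$ is asserted with smaller rank. So the orbit reaches $\mathsf e$. Since $f\mathsf e=\mathsf e$, its cycle is $\{\mathsf e\}$.

Fix $k$ and put $b_n=a_{kn}$. For $n\le T$, let $x_n$ and $y_n$ be the ranks in $H$ of $X_k(a_n)$ and $Y_k(b_n)$, with value $\infty$ for atoms that are not asserted. We claim:

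**(b)** If $x_n<\infty$, there is $j\le T$ such that $y_0,\dots,y_j<x_n$, and either $j=T$ or $v_kb_j=a_n$.

**(c)** If $y_n<\infty$ and $b_n\ne\mathsf s$, there is $i\le T$ such that $x_0,\dots,x_i<y_n$, and either $i=T$ or $f^ku_ka_i=b_n$.

**(d)** There is $j\le T$ such that $y_0,\dots,y_j<\infty$, and either $j=T$ or $b_j=\mathsf e$.

For (b), condition (F1) gives $z_0$ with $v_kz_0=a_n$ and with $Y_k(z_0)$ of rank below $x_n$. Apply (F1) repeatedly to obtain $z_i=f^kz_{i+1}$, where the atoms $Y_k(z_i)$ have decreasing ranks when they are introduced. At each step keep only $H$, the path from $z_0$ to $v_kz_0$, and the last $T+1$ elements $z_i$ with the paths between them.

The process ends with some $z_l=\mathsf s$. Put $j=\min(l,T)$. Then $z_{l-i}=b_i$ for $i\le j$, and stability of $H$ gives (b).

The same argument starting from $Y_k(\mathsf e)$ gives (d). For (c), use the chain of $X_k$: two applications of (F1) to $X_k(z)$ give either $z=\mathsf s$, or $z=fz'$ with $X_k(z')$ of smaller rank.

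Let $J_k$ be the least $j\le T$ with $b_j=\mathsf e$, or $T$ if there is none. By (a), the elements $b_0,\dots,b_{J_k}$ are distinct, and so are $a_0,\dots,a_{J_k}$. By (d), the ranks $y_0,\dots,y_{J_k}$ are finite. We prove by induction that
$$v_kb_n=a_n\quad\text{and}\quad f^ku_ka_n=b_{n+1}\qquad(n<J_k).\tag{$*$}$$

Take $i$ from (c) for $b_{n+1}$. The induction hypothesis and distinctness exclude $i<n$. Hence $x_n<y_{n+1}$.

Take $j$ from (b) for $a_n$. Then $j\le n$, since otherwise $y_{n+1}<x_n$. So $v_kb_j=a_n$, and the induction hypothesis forces $j=n$.

If $i>n$, then $x_{n+1}<y_{n+1}$. Now (b) for $a_{n+1}$ gives $j\le n$ with $a_{n+1}=v_kb_j=a_j$, contradicting distinctness. Hence $i=n$, which proves $(*)$.

Call an atom *derivable* if it belongs to the least set closed under the instances in $H$. By Lemma 3.6, no derivable atom is denied. We show by backward induction along the run that $Q_q(a_n)$ is derivable for each configuration $(q,n)$. This is clear for the accepting configuration.

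Suppose $n>J_k$ for some $k$. Then $J_k<T$, so $b_{J_k}=\mathsf e$. If $J_k=0$, then $a_n=\mathsf e$. Otherwise $(*)$ gives $\mathrm{Over}(a_{J_k})$. In both cases $\mathrm{Over}(a_n)$ is derivable, and hence so is $Q_q(a_n)$.

Suppose $n\le J_2$ and $n\le J_3$. By $(*)$, a production for the instruction at $q$ derives $Q_q(a_n)$ from the atom of the next configuration, together with $\mathrm{Nd}_k(a_n)$ when a division fails.

Thus $Q_{q_0}(f\mathsf s)$ is derivable. But it is denied, a contradiction. ∎

*Proof of Theorem 5.1.* Cut-free provability is recursively enumerable, since correctness of a cyclic proof is decidable [3].

Add new copies $\mathrm{TeF}',\mathrm{FsT}',\mathsf s',\mathsf e'$ of the symbols in the introduction, with their productions. Let $S_1$ be
$$\Gamma_0,\ \mathrm{TeF}'(\mathsf s')\ \vdash\ \Delta_0,\ \mathrm{FsT}'(\mathsf e').$$
For every machine, the proof with cut from [17], followed by (Weak), proves $S_1$.

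If the machine accepts, $S_1$ is cut-free provable by Lemma 5.3.

If it rejects, turn the model of Lemma 5.2 into a diagram lying entirely in the body. Assert the true atoms of the old predicates, ranked by their stages in the least fixed point, and deny the false ones. Take the disjoint union with Example 3.3 for the new symbols, where $g$ is the identity.

Every instance lies within one of the two parts, so the union is an $N$-countermodel of $S_1$. As $N$ is arbitrary, Lemma 3.2 excludes a cut-free proof. Effective inseparability finishes the proof. ∎

**Corollary 5.4.** In unary languages with two unary function symbols, validity of sequents of atomic formulas is undecidable. Moreover, no computable function bounds the size of a smallest cut-free proof, when one exists, in terms of the sizes of the definitions and of a proof with cut.

*Proof.* By Lemmas 5.2 and 5.3 and soundness, validity of $S_0$ separates the accepting from the rejecting machines. A computable bound would decide cut-free provability of $S_1$. ∎

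## 6 Conclusions and discussion

The table summarizes the situation for sequents of atomic formulas over unary predicates and constants.

| Unary function symbols | Cut-elimination | Validity | Cut-free provability |
|---|---|---|---|
| One | Fails [17] | Decidable (by [18]) | Decidable (Theorem 4.1) |
| Two | Fails [17] | Undecidable (Corollary 5.4) | $\Sigma^0_1$-complete (Theorem 5.1) |

Oda and Kimura suggested that cut-elimination fails because a cyclic proof has only finitely many sequents. Theorem 4.1 makes this exact for their language. A proof with bounded sequents eventually forgets how some of its terms are connected to the constants. Those terms can then be reinterpreted where their inductive atoms have lower rank. Whenever a valid sequent has no cut-free proof, this mechanism witnesses it, with a number of ranks that does not depend on the size of the attempted proof.

Three questions remain open. First, we have not determined the complexity of the decision problem, and our procedure is not practical. Second, we do not know whether provability *with* cut is decidable for one function symbol. Our construction uses the fact that every new asserted atom descends from an old one, which cut destroys. Third, Theorem 4.1 does not cover sequents with logical connectives or quantifiers, or productions with equations among their assumptions.

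## Appendix A. The proof of Lemma 3.5

For a sequent $S=(\Gamma\vdash\Delta)$, let $\mathfrak A_S$ be the algebra of all terms modulo the congruence generated by the equations of $\Gamma$. This is the congruence used in [17]. Assert the classes of the other formulas of $\Gamma$, and deny those of the formulas of $\Delta$. For now we ignore ranks. Fix $W\ge1$.

**Lemma A.1.** There is a finite set $\mathcal S_W$ of sequents with the following property. For every $S$ and every $X\subseteq\mathfrak A_S$ with $|X|\le W$, there are $S'\in\mathcal S_W$ and terms $\nu a$ for $a\in X$, of depth at most $W$ over $W$ fixed variables, such that:

1. The map $\nu$ induces a morphism $\mathfrak A_S|X\to\mathfrak A_{S'}$. It sends asserted and denied atoms to formulas of the antecedent and succedent of $S'$, respectively.
2. $S$ is derivable from $S'$ by $(=\mathrm L_a)$, (Weak) and (Subst). For every inductive $P(t)\in\Gamma$ with $t\in a\in X$, a trace in this derivation leads from $P(t)$ to $P(\nu a)$.

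*Proof.* Congruent terms are connected by replacements of one side of an equation of $\Gamma$ by the other. Read upwards, $(=\mathrm L_a)$ can add the result of such a replacement in any formula while keeping the original. A trace can pass to the new copy.

Call a class *marked* if it contains a side of an equation of $\Gamma$. By rewriting a copy of that equation, we can add $t=u$ to the antecedent for any $t,u$ in a marked class.

In an unmarked class, no replacement acts on a whole term. Such a class is therefore a single variable or constant, or consists of terms $ft$ with a fixed $f$ and with $t$ in a fixed class.

Define $\nu a$ by induction on the length of a shortest term in $a$.

- If $a=\{c\}$ is unmarked and $c$ is a constant, put $\nu a=c$.
- If $a=fb$ is unmarked and $b\in X$, put $\nu a=f\,\nu b$.
- Otherwise, let $\nu a$ be a separate variable $z_a$.

Let $S'$ contain the images of the asserted and denied atoms on $X$. For each marked $a\in X$, add to its antecedent the equations $f\,\nu b=z_a$ for all $b\in X$ with $fb=a$, and $c=z_a$ for all constants $c\in a$. Then (1) holds, and only finitely many sequents $S'$ can arise.

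Choose $\theta$ with $z_a[\theta]\in a$. By induction, $(\nu a)[\theta]\in a$ for all $a\in X$. So every formula of $S'[\theta]$ can be added to $S$ by rewriting, with the required traces. Apply (Weak) and (Subst). ∎

*Proof of Lemma 3.5.* Consider the following game, starting from $S_0$.

At a sequent $S$, Prover chooses $X$ and passes to $S'$ as in Lemma A.1. She then chooses an application of (Axiom), $(=\mathrm R)$, (Case) or $(P\,\mathrm R)$ with conclusion $S'$. Principal formulas are kept, fresh variables come from a fixed finite list, and $(P\,\mathrm R)$ is instantiated with terms $\nu a$. Refuter chooses an assumption of the rule as the next position, and loses if there is none.

In one round, a *tracked trace* goes from $P(t)$ to $P(\nu a)$ as in Lemma A.1. It then either stays there or progresses to a case-descendant. Prover wins an infinite play if some tail carries a tracked trace with infinitely many progress points.

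There are finitely many positions. Identify moves from a position that have the same $S'$, the same rule application and the same tracked traces, and fix one derivation for each. The game is then finite, and its winning condition is recognized by a Büchi automaton.

By the Büchi–Landweber theorem [4], in a finite game with an $\omega$-regular winning condition one player has a finite-memory winning strategy. Such a strategy for Prover unfolds into a regular cut-free proof of $S_0$. Hence Refuter has one.

Let $\sigma$ range over the reachable pairs of a position and a memory state of this strategy. For an inductive antecedent formula at $\sigma$, take the largest number of progress points on a finite tracked trace starting from it, in a play following the strategy. These numbers have a common bound. Otherwise a trace would repeat a pair ($\sigma$, formula) with progress in between, and Prover could win by repeating that cycle.

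Let $\mathfrak A_\sigma$ be the diagram of the position at $\sigma$. Rank each asserted inductive atom by the least such number among the formulas representing it. Each $\mathfrak A_\sigma$ is consistent, since otherwise Prover wins at once by (Axiom) or $(=\mathrm R)$. Take as members those $\mathfrak A_\sigma$ that realize $S_0$. The initial one does.

Consider a piece $\mathfrak A_\sigma|X$. Let Prover choose $X$, and let the round lead to $\sigma'$. The new position contains $S'$, and the numbers above do not increase along tracked traces. So $\nu$ induces a morphism $\mathfrak A_\sigma|X\to\mathfrak A_{\sigma'}$. Since $X$ contains the values of the basic terms, $\mathfrak A_{\sigma'}$ is a member.

For (F1), let Prover apply (Case) to $P(\nu a)$. Refuter's choice supplies a justification. Its inductive assumptions are reached with progress from every formula representing $P(a)$, so their ranks are below the old rank of $P(a)$.

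For (F2), if the conclusion of the instance is not denied, use the inclusion. Otherwise let Prover apply the corresponding rule $(P\,\mathrm R)$, and Refuter's choice denies an assumption. One adjustment is needed here: the instantiated conclusion may be only congruent in $S'$ to the formula $P(\nu a)$. We therefore let a $(P\,\mathrm R)$ move first add that conclusion to the succedent by $(=\mathrm L_a)$, with all traces unchanged. There are finitely many such conclusions, so the game remains finite and the argument above is unaffected. ∎

## References

1. A. Blumensath, M. Otto and M. Weyer. *Decidability results for the boundedness problem.* Logical Methods in Computer Science 10(3), 2014.
2. P. A. Bonatti and A. Peron. *On the undecidability of logics with converse, nominals, recursion and counting.* Artificial Intelligence 158(1):75–96, 2004.
3. J. Brotherston and A. Simpson. *Sequent calculi for induction and infinite descent.* Journal of Logic and Computation 21(6):1177–1216, 2011.
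4. J. R. Büchi and L. H. Landweber. *Solving sequential conditions by finite-state strategies.* Transactions of the AMS 138:295–311, 1969.
5. T. Colcombet. *Regular cost functions, Part I: logic and algebra over words.* Logical Methods in Computer Science 9(3), 2013.
6. T. Colcombet and C. Löding. *Regular cost functions over finite trees.* LICS 2010, pp. 70–79.
7. T. Colcombet and A. Manuel. *μ-calculus on data words.* arXiv:1404.4827, 2014.
8. A. Das, A. De and A. Saurin. *Decision problems for linear logic with least and greatest fixed points.* FSCD 2022, LIPIcs 228, 20:1–20:20.
9. A. Das and M. Girlando. *Cyclic proofs, hypersequents, and transitive closure logic.* arXiv:2205.08616, 2022.
10. H. Hori, K. Nakazawa and M. Tatsuta. *Cut elimination for propositional cyclic proof systems with fixed-point operators.* arXiv:2312.12792, 2023.
11. D. Kimura, K. Nakazawa, T. Terauchi and H. Unno. *Failure of cut-elimination in cyclic proofs of separation logic.* Computer Software 37(1):39–52, 2020.
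12. P. G. Kolaitis and M. Y. Vardi. *On the expressive power of Datalog: tools and a case study.* Journal of Computer and System Sciences 51(1):110–134, 1995.
13. J. A. Makowsky. *Algorithmic uses of the Feferman–Vaught theorem.* Annals of Pure and Applied Logic 126:159–213, 2004.
14. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
15. D. Niwiński and I. Walukiewicz. *Games for the μ-calculus.* Theoretical Computer Science 163:99–116, 1996.
16. Y. Oda, J. Brotherston and M. Tatsuta. *The failure of cut-elimination in cyclic proof for first-order logic with inductive definitions.* arXiv:2106.11798.
17. Y. Oda and D. Kimura. *A study for recovering the cut-elimination property in cyclic proof systems by restricting the arity of inductive predicates.* arXiv:2203.05791, 2022.
18. M. O. Rabin. *Decidability of second-order theories and automata on infinite trees.* Transactions of the AMS 141:1–35, 1969.
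19. H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.
20. K. Saotome, K. Nakazawa and D. Kimura. *Failure of cut-elimination in the cyclic proof system of bunched logic with inductive propositions.* FSCD 2021, LIPIcs 195, 11:1–11:14.
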